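# A Second-Moment Threshold for Bayesian Boundary Detection under a Wrong Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian methods for recovering the boundary of an object in a noisy $d$-dimensional image rely on a parametric model for the pixel intensities. We ask how wrong this model may be. For random series priors the answer is a threshold at two moments. Suppose that the working family has distinct best approximations to the inside and outside distributions. If its log-likelihood ratios have a square-integrable envelope, the untempered posterior contracts adaptively at the rate $(\log n/n)^{\alpha/(\alpha+d-1)}$, the rate known for a correct model. If they have tail index $q\in(1,2)$, the exact rate is $(\log n)^{-(q-1)/(2-q)}$, however smooth the boundary is. The squared exponential process with gamma rescaling is more fragile. Its posterior is inconsistent for some two-component normal mixtures arbitrarily close to the working model. A slightly lighter tail for the rescaling factor restores the nearly minimax rate. The proofs rest on a multiplier inequality for sets bounded by spherical polynomials.

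## 1. Introduction

Locating the edge of an object from noisy pixels is a basic task in image analysis. In the usual formulation one observes locations $X_i$ in a $d$-dimensional cube and intensities

$$
Y_i\sim\begin{cases}P&\text{if }X_i\in\Gamma_0,\\ Q&\text{if }X_i\notin\Gamma_0,\end{cases}\qquad i=1,\dots,n. \tag{1.1}
$$

If the boundary of $\Gamma_0$ is $\alpha$-smooth, the minimax rate for the volume of the symmetric difference is $n^{-\alpha/(\alpha+d-1)}$ [10, 14].

Li and Ghosal [11] showed that posteriors based on random series, or on a rescaled squared exponential periodic (SEP) Gaussian process, attain this rate adaptively up to a logarithm. Their theory assumes that $P$ and $Q$ belong to the parametric family used in the likelihood. Their simulations suggest that the assumption matters little. Syring and Martin [17], on the other hand, found the same method inaccurate under some non-Gaussian noise. They replaced the likelihood by a bounded loss, scaled to satisfy an exponential moment inequality. Kim and Ohn [8] dispensed with that inequality for a point estimator, again with a bounded loss. To our knowledge, the asymptotic behaviour of the misspecified posterior itself has not been studied.

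The standard route to fast posterior rates under misspecification goes through exponential moments of the log-likelihood ratio, often with a small learning rate [3, 9, 18]; see [15] for a recent general framework. Misspecified posteriors can also be inconsistent [2, 4]. For least squares, Han and Wellner [6] determined how many moments an entropy bound requires. For the present sets with $\alpha>d-1$, their condition asks for $1+\alpha/(d-1)$ moments. They also showed that about two moments suffice for one change-point but not for several [5]. A boundary behaves like a growing number of change-points.

We obtain three results.

First, for random series priors, a wrong noise model does not affect the rate as long as the working log-likelihood ratios have two moments. No tempering is needed, and $P,Q$ need not be close to the working family. With these priors, a Gibbs posterior attains the same rate at every fixed learning rate.

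Second, the exponent two is sharp, and the rate collapses below it. For tail index $q<2$ we prove matching logarithmic upper and lower bounds. A Gaussian likelihood applied to $t_3$ noise with unequal variances recovers even a disc at the rate $1/\log n$.

Third, the two priors of [11] behave alike under a correct model but differently under a wrong one. The gamma-rescaled SEP posterior can be inconsistent under light-tailed noise for which the series posterior is nearly minimax. A modified hyperprior removes the failure.

The following heuristic explains the threshold. A boundary of degree $K$ moves almost independently in $K^{d-1}$ sectors, each containing about $L=n/K^{d-1}$ pixels. Within a sector, the log-likelihood is a random walk with negative drift. Its maximum has finite mean exactly when the positive part of a step has two moments [7]. With tail index $q<2$, the mean maximum over $L$ steps is of order $L^{2-q}$. The series prior charges about $\log n$ per sector, whereas the gamma-rescaled process charges only a power of $\log L$.

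Section 2 sets up the model and Section 3 states the theorems. Section 4 presents three lemmas on the working log-likelihood. The theorems and lemmas are proved in Section 5. Section 6 supplies estimates for spherical polynomials and the SEP process.

## 2. Model and notation

Let $T=[-1/2,1/2]^d$ with $d\ge2$, put $s=d-1$, and let $\lambda$ be Lebesgue measure. The pairs $(X_i,Y_i)$ are independent and satisfy (1.1), with

$$
\sum_{i=1}^n\Pr(X_i\in A)=n\lambda(A),\qquad A\subset T .
$$

This covers both the completely random and the jittered design of [11]. The data are denoted by $\mathcal D_n$.

Write $x=r\omega$ with $r>0$ and $\omega\in\mathbb S^s$, and let $\omega_i$ be the direction of $X_i$. The sphere carries the geodesic distance and the uniform probability measure $\sigma$. A continuous function $\gamma$ on $\mathbb S^s$ defines the region $\Gamma=\{r\omega\in T:r\le\gamma(\omega)\}$. We call $\gamma$ *admissible*, and write $\gamma\in\mathcal A$, if $\gamma\ge0$ and $\gamma(\omega)\omega\in T$ for all $\omega$.

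The true boundary $\gamma_0$ belongs to the Hölder class $C^\alpha(\mathbb S^s)$, $\alpha>0$, and $\gamma_0\pm h_0\in\mathcal A$ for some $h_0>0$. Put $z(x)=r-\gamma_0(\omega)$. In polar coordinates,

$$
\lambda(\gamma,\gamma_0):=\lambda(\Gamma\triangle\Gamma_0)\asymp\|\gamma-\gamma_0\|_1,\qquad\gamma\in\mathcal A. \tag{2.1}
$$

Let $\mathcal P_K$ be the space of spherical polynomials of degree at most $K$, whose dimension is $J_K\asymp K^s$. Put $e_K(u)=\min_{p\in\mathcal P_K}\|u-p\|_\infty$. Jackson's theorem gives $e_K(\gamma_0)\lesssim K^{-\alpha}$ [1, Chapter 4].

The posterior for $\theta=(\xi,\rho,\gamma)$ is computed from the working likelihood

$$
\prod_{X_i\in\Gamma}f(Y_i;\xi)\prod_{X_i\notin\Gamma}f(Y_i;\rho).
$$

Here $f>0$, and $\xi,\rho$ range over a compact Euclidean set $\Theta$. Neither $P$ nor $Q$ has to belong to this family.

We write $Pg=\int g\,dP$ and $\nu=P+Q$. "With high probability" means with probability tending to one. Constants $c,C$ may change from line to line and never depend on $n$, $K$ or $\gamma$. In Lemmas 4.1 and 4.3 they depend only on $d$ and $\gamma_0$.

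## 3. Posterior convergence

### 3.1. General theorem

The following conditions are assumed throughout.

- **(A1)** There is a function $F$ with $\nu F<\infty$ such that, for all $\phi,\phi'\in\Theta$,
$$|\log f(y;\phi)-\log f(y;\phi')|\le F(y)\min(1,\|\phi-\phi'\|).$$
- **(A2)** For fixed $\phi'$, the map $\phi\mapsto P\log\{f(\cdot;\phi)/f(\cdot;\phi')\}$ has a unique maximizer $\xi_*$. The corresponding map for $Q$ has a unique maximizer $\rho_*\ne\xi_*$.
- **(B)** Under the prior, $(\xi,\rho)$ is independent of $\gamma$, and its law has $(\xi_*,\rho_*)$ in its support.

Set $\mu=\max(1,\nu F)$ and $Z=\log\{f(\cdot;\xi_*)/f(\cdot;\rho_*)\}$. Condition (A2) implies

$$
\Delta:=\min(PZ,-QZ)>0 .
$$

The probability that a pixel gives evidence exceeding $w$ for the wrong side is measured by

$$
H(w)=\max\{P(Z<-w),\,Q(Z>w)\}.
$$

In a correct model $H(w)\le e^{-w}$. Here we only know that $H(w)\le\mu/w$.

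**Theorem 3.1.** *Assume $\nu F^2<\infty$, and let the prior $\Pi$ for $\gamma$ be concentrated on $\mathcal A$. Suppose that $\epsilon_n\to0$ and positive integers $K_n$ satisfy*

$$
K_n^s\log n\lesssim n\epsilon_n,\qquad e_{K_n}(\gamma_0)\lesssim\epsilon_n, \tag{3.1}
$$

$$
-\log\Pi(\|\gamma-\gamma_0\|_\infty\le\epsilon_n)\lesssim n\epsilon_n, \tag{3.2}
$$

$$
-\log\Pi(e_K(\gamma)>1/n)\gtrsim K^s\log n\qquad(K_n\le K\le n^{1/s}). \tag{3.3}
$$

*Then the posterior contracts at the rate $\epsilon_n$. That is, for every $M_n\to\infty$,*

$$
\Pi\{\lambda(\gamma,\gamma_0)>M_n\epsilon_n\mid\mathcal D_n\}\to0\quad\text{in probability}.
$$

Our $\epsilon_n$ corresponds to $\epsilon_n^2$ in [11]. An order restriction between $\xi$ and $\rho$ is allowed by (B), but is not needed.

**Remark 3.2.** The proof never uses that $f$ integrates to one, so it covers every fixed positive power of the likelihood. With a two-point $\Theta$ and a degenerate prior for $(\xi,\rho)$, it covers the Gibbs posterior proportional to $\exp\{\sum_{X_i\in\Gamma}Z(Y_i)\}\,d\Pi(\gamma)$, for any $Z\in L^2(\nu)$ with $PZ>0>QZ$. For the loss in [17], this sign condition is their identification condition (7). Their contraction theorem, for spline priors, assumes the stronger inequalities $Pe^{-Z}<1$ and $Qe^{Z}<1$.

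### 3.2. Finite random series priors

Let $\chi_1,\chi_2,\dots$ be real spherical harmonics, orthonormal in $L^2(\sigma)$ and ordered by degree. For $d=2$ they form the trigonometric basis. The *series prior* is the law of $\sum_{j\le J}\beta_j\chi_j$ conditioned on $\mathcal A$. The $\beta_j$ are independent standard normal variables, independent of $J$, and for large $j$,

$$
-\log\Pr(J>j)\gtrsim j\log j,\qquad-\log\Pr(J=j)\lesssim j\log j .
$$

This is condition (E1) of [11], and it holds for a Poisson distribution.

**Theorem 3.3.** *Let $\Pi$ be the series prior.*

*(i) If $\nu F^2<\infty$, the posterior contracts at the rate $(\log n/n)^{\alpha/(\alpha+d-1)}$.*

*(ii) Let $1<q<2$, and suppose that $H(w)\gtrsim w^{-q}$ and $\nu(F>w)\lesssim w^{-q}$ for large $w$. Put $\zeta_n=(\log n)^{-(q-1)/(2-q)}$. Then, for every $M_n\to\infty$,*

$$
\Pi\{\zeta_n/M_n\le\lambda(\gamma,\gamma_0)\le M_n\zeta_n\mid\mathcal D_n\}\to1\quad\text{in probability}.
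$$

The lower bound in (ii) holds at each fixed $\gamma_0$, and its order depends on neither $\alpha$ nor $d$. It is caused by the working likelihood: on the same data, Remark 3.2 with a bounded $Z$ gives the rate in (i).

**Example 3.4** (Gaussian working likelihood). Let $\phi$ consist of a mean and a variance. Let $\Theta$ be a compact rectangle, with variances bounded away from zero, that contains the mean and variance of each of $P$ and $Q$. We may take $F(y)=C(1+y^2)$, and (A2) says that $P$ and $Q$ differ in mean or variance. Four moments then give the rate in (i). This includes the mixture noise in Case G4 of [11].

If $P$ and $Q$ are shifted and scaled $t_k$ laws with $2<k<4$ and different variances, then $Z$ is a nondegenerate quadratic. Part (ii) applies with $q=k/2$, and the exact rate is $(\log n)^{-(k-2)/(4-k)}$.

If the working variance is instead fixed at any positive value, we may take $F(y)=C(1+|y|)$. Different means and two moments then suffice for (i).

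### 3.3. Rescaled squared exponential priors on the circle

Let $d=2$ and parametrize the circle by angle. The SEP process $W^a$ is the centered Gaussian process with covariance

$$
G_a(t,t')=\exp\{-4a^2\sin^2((t-t')/2)\}.
$$

The *SEP prior* is the law of $W^a$, with a random scale $a$, conditioned on $\mathcal A$.

**Theorem 3.5.** *Let $\Pi$ be the SEP prior.*

*(i) If $a$ has density proportional to $\exp\{-a\log^2(e+a)\}$ and $\nu F^2<\infty$, the posterior contracts at the rate $(\log^2n/n)^{\alpha/(\alpha+1)}$.*

*(ii) Let $a$ have a gamma distribution. There is a constant $A_0$, depending only on that distribution and on $\gamma_0$, with the following property. If*

$$
w^2H(w)\ge A_0\,\mu\,(\mu+\log^2w)\quad\text{for some }w>0, \tag{3.4}
$$

*then $\Pi\{\lambda(\gamma,\gamma_0)\le\epsilon\mid\mathcal D_n\}\to0$ in probability for some $\epsilon>0$. This also holds without conditioning on $\mathcal A$.*

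The rate in (i) is the one obtained in [11] for gamma rescaling under a correct model. Hyperpriors with such logarithmic factors appear in [20]. A similar sensitivity to an exponential hyperprior tail is known for Dirichlet processes [13].

Condition (3.4) holds whenever $H(w)\gtrsim w^{-q}$ with $q<2$. Since it involves only one value of $w$, it can also hold for light tails.

**Example 3.6** (Rare bright pixels). Use the working family $N(\phi,1)$ with $|\phi|\le2$, and a prior for $(\xi,\rho)$ whose support contains $\{\xi\ge\rho\}$. Let

$$
P=N(1,1),\qquad Q=(1-m^{-3/2})N(0,1)+m^{-3/2}N(m,1).
$$

Then $\xi_*=1$ and $\rho_*=m^{-1/2}$. As $m\to\infty$, $\mu$ stays bounded, and eventually $H(m/2)\ge m^{-3/2}/2$. Thus (3.4) holds for every sufficiently large fixed $m$, although $Q$ is within $m^{-3/2}$ of the model in total variation. The gamma-rescaled posterior is inconsistent, while Theorems 3.3(i) and 3.5(i) both apply.

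**Remark 3.7.** Unlike [11], our rate theorems use a compact $\Theta$ and condition the prior on the boundary lying in the frame. We do not treat noise that varies within a region, or the borderline tail $H(w)\asymp w^{-2}$. The proof of Theorem 3.5(ii) uses scales $a\asymp n$. It concerns the full process, not an implementation truncated at a fixed number of basis functions.

## 4. Fluctuations of the working log-likelihood

Let $\ell_n(\theta)$ be the working log-likelihood minus its value at $(\xi_*,\rho_*,\gamma_0)$, and put $F_i=F(Y_i)$. For marks $V_i=V(X_i,Y_i)$, define

$$
S_V(\gamma)=\sum_iV_i\,1\{X_i\in\Gamma\triangle\Gamma_0\}.
$$

Let $U_i^{\xi,\rho}$ equal $\log\{f(Y_i;\xi)/f(Y_i;\rho)\}$ if $X_i\notin\Gamma_0$, and its negative otherwise. Write $U=U^{\xi_*,\rho_*}$. Then

$$
\ell_n(\xi,\rho,\gamma)=\ell_n(\xi,\rho,\gamma_0)+S_{U^{\xi,\rho}}(\gamma). \tag{4.1}
$$

By (A1), $|U_i^{\xi,\rho}|\le F_i$, $|\ell_n(\theta)|\le\sum F_i$, and

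$$
|\ell_n(\xi,\rho,\gamma)-\ell_n(\xi',\rho',\gamma)|\le(\|\xi-\xi'\|+\|\rho-\rho'\|)\sum F_i. \tag{4.2}
$$

The average law of the observations does not depend on $n$. Truncation and Chebyshev's inequality therefore give the weak law of large numbers for every integrable function. In particular, $\sum F_i\le2\mu n$ with high probability.

Markov's inequality gives $\sum F_i1\{|z(X_i)|\le\epsilon_n\}=O_P(n\epsilon_n)$. Hence, under (3.2),

$$
\int e^{S_V}d\Pi\ge e^{-O_P(n\epsilon_n)}\qquad\text{whenever }|V_i|\le2F_i. \tag{4.3}
$$

The first lemma is the main tool. It is an offset inequality in the spirit of [12], and a many-sector counterpart of the random walk bound in [7].

**Lemma 4.1.** *Let $|V(x,y)|\le\Phi(y)$ with $\nu\Phi\le2\mu$. For $\kappa>0$ and an integer $1\le K\le n^{1/s}$, there is a random variable $\Omega_K\ge0$ such that, simultaneously for all $\gamma\in\mathcal A$,*

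$$
|S_V(\gamma)-\mathrm ES_V(\gamma)|\le\kappa n\lambda(\gamma,\gamma_0)+C(\kappa+\mu)\{ne_K(\gamma-\gamma_0)+K^s\}+\Omega_K, \tag{4.4}
$$

*and*

$$
\mathrm E\Omega_K\le C(1+\mu/\kappa)^{d+1}K^s\,\nu\big[\Phi\min(\Phi/\kappa,\,n/K^s)\big]. \tag{4.5}
$$

*If $\Phi\le M$, then also $\mathrm E\Omega_K^2\le C_{M,\kappa,\mu}K^{2s}$.*

The intensity parameters only need to be estimated consistently, and one moment suffices for that. Put $\mathcal N_\delta=\{\|\xi-\xi_*\|+\|\rho-\rho_*\|<\delta\}$.

**Lemma 4.2.** *If $\Pi(\mathcal A)=1$ and (3.1)–(3.3) hold with $\epsilon_n\to0$, then $\Pi(\mathcal N_\delta^c\mid\mathcal D_n)\to0$ in probability for every $\delta>0$.*

The lower bounds use boundaries with narrow spikes that reach misleading pixels. A *spike kernel of order $K$* is a continuous function $\psi$ satisfying

$$
\psi(\omega,\omega)=1,\qquad0\le\psi(\omega,\omega')\le\min\Big\{1,\Big(\frac{\pi d}{K\operatorname{dist}(\omega,\omega')}\Big)^{2d}\Big\}.
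$$

For $d=2$, the covariance $G_K$ is one example. In any dimension, with $t=\operatorname{dist}(\omega,\omega')$ and $m=\lceil K/d\rceil$, another is the Jackson kernel

$$
\Big\{\frac{\sin(mt/2)}{m\sin(t/2)}\Big\}^{2d},
$$

which belongs to $\mathcal P_K$ in each variable.

For a finite family $O$ of directions, put $\psi_O=\sum_{\omega'\in O}\psi(\cdot,\omega')$. Summing over annuli gives a constant $C_d\ge1$ such that $\|\psi_O\|_1\le C_d|O|K^{-s}$ always, and $\|\psi_O\|_\infty\le C_d$ when $O$ is $1/K$-separated. Fix $h=h_0/(2C_d)$. For separated $O$, every function uniformly within $h/2$ of $\gamma_0\pm h\psi_O$ is admissible.

**Lemma 4.3.** *Let $V_i=V_{\rm in}(Y_i)$ for $X_i\in\Gamma_0$ and $V_i=V_{\rm out}(Y_i)$ otherwise, where $|V_{\rm in}|,|V_{\rm out}|\le2F$. For any prior $\Pi$ on continuous functions, put*

$$
\Lambda=\log\int e^{S_V}d\Pi,\qquad H_V(w)=\max\{P(V_{\rm in}>w),\,Q(V_{\rm out}>w)\}.
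$$

*Then*

$$
\mathrm E|\Lambda-\mathrm E\Lambda|\le3n^{3/4}+4n\,\nu[F1\{F>n^{1/4}\}]. \tag{4.6}
$$

*Moreover, there are $c_1>0$ and $C_1\ge2/h$ for which the following holds. Let $\psi$ be a spike kernel of order $K$, with $L=n/K^s\ge C_1$. Suppose that*

$$
\Pi\{\|\gamma-(\gamma_0\pm h\psi_O)\|_\infty\le1/L\}\ge e^{-\tau} \tag{4.7}
$$

*for both signs and every $1/K$-separated $O$, including the empty set. Then*

$$
\mathrm E\Lambda\ge c_1nwH_V(w)-C_1\mu K^s-\tau\qquad\text{for all }w\ge C_1\mu L. \tag{4.8}
$$

## 5. Proofs

### Proof of Theorem 3.1

Only Step 3 uses the second moment.

*Step 1: Removing the intensity parameters.* Fix $0<\delta\le\min\{1,\Delta/(2\mu)\}$ and put $S^\pm=S_{U\pm\delta F}$. On $\mathcal N_\delta$ we have $S^-\le S_{U^{\xi,\rho}}\le S^+$. Condition on $(\xi,\rho)$ and use (4.1) and Lemma 4.2. For every measurable set $\mathcal B$ of boundaries,

$$
\Pi(\gamma\in\mathcal B\mid\mathcal D_n)\le o_P(1)+\frac{\int_{\mathcal B}e^{S^+}d\Pi}{\int e^{S^-}d\Pi}. \tag{5.1}
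$$

Also $\mathrm ES^+(\gamma)\le-\Delta n\lambda(\gamma,\gamma_0)/2$.

*Step 2: Summing over degrees.* Let $\mathcal K_n=\{2^jK_n:j\ge0,\ (2^jK_n)^s\le n\}$, so that $|\mathcal K_n|\lesssim\log n$. Let $K(\gamma)$ be the least $K\in\mathcal K_n$ with $e_K(\gamma)\le1/n$, or $\infty$ if there is none. For some $c_0>0$,

$$
\Pi\{K(\gamma)=K\}\le e^{Cn\epsilon_n-2c_0K^s\log n}\quad(K\in\mathcal K_n),\qquad\Pi\{K(\gamma)=\infty\}\le e^{-c_0n\log n}.
$$

For $K=K_n$ this follows from (3.1). In the other cases, apply (3.3) to $K/2$ or to $\max\mathcal K_n$.

With high probability $S^+\le4\mu n$, so boundaries with $K(\gamma)=\infty$ contribute at most $e^{-n}$ to the numerator of (5.1). If $K(\gamma)=K<\infty$, then $e_K(\gamma-\gamma_0)\lesssim\epsilon_n$. For fixed $\kappa>0$, (4.4) gives

$$
S^+(\gamma)\le(\kappa-\Delta/2)n\lambda(\gamma,\gamma_0)+C_\kappa(n\epsilon_n+K^s)+\Omega_K. \tag{5.2}
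$$

Put $R_n=\max_{K\in\mathcal K_n}(\Omega_K-c_0K^s\log n)_+$. Eventually $C_\kappa\le c_0\log n$, and $n\epsilon_n\gtrsim\log n$ by (3.1). Summing over $K$ shows that, with high probability,

$$
\int_{\mathcal B}e^{S^+}d\Pi\le e^{-n}+\exp\Big\{\sup_{\gamma\in\mathcal B}\big[(\kappa-\Delta/2)n\lambda(\gamma,\gamma_0)\big]+C'_\kappa n\epsilon_n+R_n\Big\}. \tag{5.3}
$$

*Step 3: The remainder.* Take $\kappa=\Delta/4$. Split each mark according to whether $F_i\le M$, and apply Lemma 4.1 to both parts with $\kappa/2$. This gives (5.2) with $\Omega_K=\Omega_K'+\Omega_K''$, where

$$
\mathrm E(\Omega_K')^2\le C_MK^{2s},\qquad\mathrm E\Omega_K''\le CK^s\nu[F^21\{F>M\}],
$$

and $C$ does not depend on $M$. A union bound yields

$$
\Pr(R_n>0)\le C'_M/\log n+C\nu[F^21\{F>M\}].
$$

Take $\mathcal B=\{\lambda(\gamma,\gamma_0)>M_n\epsilon_n\}$. On the event $R_n=0$, (4.3) and (5.3) show that the ratio in (5.1) tends to zero in probability. Letting $M\to\infty$ after $n\to\infty$ finishes the proof. ∎

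### Proof of Theorem 3.3

Let $\Pi_0$ be the prior before conditioning. The addition formula gives $\sum_{j\le J_K}\chi_j^2=J_K$, so $\|\sum_{j\le J_K}b_j\chi_j\|_\infty\le J_K\max_j|b_j|$. Let $K\le n^{1/s}$ be large, and let $p\in\mathcal P_K$ satisfy $\|p\|_\infty\le\sqrt d$. Its coefficients are bounded by $\sqrt d$. Requiring $J=J_K$ and matching each coefficient within $1/(2nJ_K)$ gives

$$
\Pi_0\{\|\gamma-p\|_\infty\le1/(2n)\}\ge e^{-CK^s\log n}. \tag{5.4}
$$

In particular $\Pi_0(\mathcal A)>0$. Thus $\Pi\le C\Pi_0$, and $\Pi\ge\Pi_0$ on subsets of $\mathcal A$.

Take $K_n=\lceil(n/\log n)^{1/(\alpha+s)}\rceil$ and let $\epsilon_n$ be a large multiple of $K_n^{-\alpha}$. Then (3.1) holds, and (5.4) gives (3.2). The inequality $e_K(\gamma)>0$ forces $J>J_K$, and $\log J_K\gtrsim\log n$ for $K\ge K_n$. This gives (3.3) and proves (i).

For (ii), the bounds (5.1) and (5.3) remain valid. Put $J_*=n(\log n)^{-1/(2-q)}$, so that $n\zeta_n=J_*\log n$. Note that $\epsilon_n=o(\zeta_n)$.

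*Step 1: The denominator.* For $V=U-\delta F$, with $\delta$ fixed and small enough,

$$
H_V(w)\ge H(2w)-\nu(F>w/\delta)\ge cw^{-q}\qquad\text{for large }w.
$$

Let $K=\lceil(J_*/A)^{1/s}\rceil$ for a constant $A$, so that $L=n/K^s\sim A(\log n)^{1/(2-q)}$. Use the Jackson kernel. For large $n$, each function $\gamma_0\pm h\psi_O$ is within $e_K(\gamma_0)\le1/(2L)$ of $\mathcal P_K$. Hence (5.4) gives (4.7) with $\tau=CK^s\log n$. Taking $w=C_1\mu L$ in (4.8),

$$
\mathrm E\Lambda\ge K^s(cL^{2-q}-C\log n)\ge K^s\log n
$$

if $A$ is large enough. The right side of (4.6) is $O(n^{1-(q-1)/4})=o(n\zeta_n)$. So for some $c_2>0$, with high probability,

$$
\int e^{S^-}d\Pi\ge e^{c_2n\zeta_n}. \tag{5.5}
$$

*Step 2: The remainder.* Integrating the tail bound gives $\nu[F\min(F,t)]\le Ct^{2-q}$ for all $t>0$. Put $r_K=K^s/J_*$. By (4.5),

$$
\mathrm E\Omega_K\le b(\kappa)K^s(n/K^s)^{2-q}=b(\kappa)\,r_K^{q-1}\,n\zeta_n,\qquad b(\kappa)=C(1+\mu/\kappa)^{d+1}\kappa^{1-q}.
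$$

The numbers $r_K$, $K\in\mathcal K_n$, form a geometric progression. For $x>0$, Markov's inequality and a split of the sum at $r_K=x$ give

$$
\Pr(R_n>xn\zeta_n)\le b(\kappa)\sum_{K\in\mathcal K_n}\frac{r_K^{q-1}}{x+c_0r_K}\le Cb(\kappa)x^{q-2}. \tag{5.6}
$$

*Step 3: The upper bound.* Take $\kappa=\Delta/4$ and $\mathcal B=\{\lambda(\gamma,\gamma_0)>M_n\zeta_n\}$. By (5.6), $R_n=O_P(n\zeta_n)$, so the right side of (5.3) tends to zero in probability. Now apply (5.1) and (5.5).

*Step 4: The lower bound.* Take $\mathcal B=\{\lambda(\gamma,\gamma_0)<\zeta_n/M_n\}$ and any fixed $\kappa$. Outside an event of probability at most $Cb(\kappa)$, we have $R_n\le c_2n\zeta_n/2$. The right side of (5.3) is then at most $e^{-n}+\exp\{(c_2/2+o(1))n\zeta_n\}$, which is negligible compared with (5.5). Neither $c_0$ nor $c_2$ depends on $\kappa$, and $b(\kappa)\to0$ as $\kappa\to\infty$. The claim follows from (5.1). ∎

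### Proof of Theorem 3.5

Let $\mathbb H^a$ be the reproducing kernel Hilbert space of $W^a$. We use three known facts.

- **(R1)** For large $a$, some $g\in\mathbb H^a$ satisfies $\|g-\gamma_0\|_\infty\le Ca^{-\alpha}$ and $\|g\|_{\mathbb H^a}^2\le Ca$ [11, Lemma 4.4].
- **(R2)** If $a\le a'$, then $\|g\|^2_{\mathbb H^{a'}}\le C(a'/a)\|g\|^2_{\mathbb H^a}$ [11, Lemma 4.7].
- **(R3)** For $g\in\mathbb H^a$, $\Pr(\|W^a-g\|_\infty\le\epsilon)\ge e^{-\|g\|^2_{\mathbb H^a}/2}\Pr(\|W^a\|_\infty\le\epsilon)$ [19].

The balls used below lie in $\mathcal A$. As before, it is therefore enough to estimate probabilities under the unconditioned prior.

**Part (i).** Put $a_n=(n/\log^2n)^{1/(\alpha+1)}$ and $K_n=\lceil10a_n\log n\rceil$, and let $\epsilon_n$ be a large multiple of $a_n^{-\alpha}$. Then $n\epsilon_n\asymp a_n\log^2n$, and (3.1) holds. The event $a\in[a_n,2a_n]$ has probability at least $e^{-Cn\epsilon_n}$. Together with (R1), (R3) and Proposition 6.2(a), this gives (3.2).

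For $K_n\le K\le n$, put $\bar a=K/(10\log n)\ge a_n$. Then $\Pr(a>\bar a)\le e^{-cK\log n}$, and Proposition 6.2(b) handles $a\le\bar a$. This proves (3.3), so Theorem 3.1 applies.

**Part (ii).** *Step 1: The denominator.* Fix $w$ satisfying (3.4). Since $H(w)\le\mu/w$, we have $w\ge A_0\mu$. Take $K=\lceil C_1\mu n/w\rceil$ and $L=n/K$. If $A_0\ge2C_1^2$, then $C_1\le L\le w/(C_1\mu)$ for large $n$.

Use the spike kernel $\psi=G_K$. For $1/K$-separated $O$, the reproducing property gives

$$
\|\psi_O\|_{\mathbb H^K}^2=\sum_{\omega\in O}\psi_O(\omega)\le CK .
$$

Let $a\in[K,2K]$, an event of probability at least $e^{-CK}$. By (R1) and (R2), for large $n$ the function $\gamma_0\pm h\psi_O$ is within $1/(2L)$ of an element of $\mathbb H^a$ with squared norm at most $CK$. Then (R3) and Proposition 6.2(a) give (4.7) with $\tau=CK\log^2w$. Applying (4.8) with $V=U$,

$$
\liminf_n n^{-1}\mathrm E\Lambda\ge c_1wH(w)-C\mu(\mu+\log^2w)/w .
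$$

The constants here depend only on $\gamma_0$ and the gamma law, so the right side is positive if $A_0$ is large. By (4.6), there is $b>0$ such that $\Lambda\ge6bn$ with high probability. Restrict $(\xi,\rho)$ to $\mathcal N_\delta$ with $\delta=b/(2\mu)$ and use (4.2). With high probability,

$$
\int e^{\ell_n}d\Pi\ge e^{4bn}. \tag{5.7}
$$

*Step 2: The numerator.* Apply Proposition 6.2(c) with $\bar a$ a large multiple of $n$, and use the exponential tail of $a$. This gives a constant $A_1$ with $\Pi(\|\gamma'\|_2^2>A_1n^2)\le e^{-2\mu n}$ for large $n$. With high probability, these boundaries contribute at most one to $\int e^{\ell_n}d\Pi$.

We have $\mathrm E\ell_n(\xi,\rho,\gamma_0)\le0$. The law of large numbers, (4.2) and compactness give $\sup_{\xi,\rho}\ell_n(\xi,\rho,\gamma_0)\le bn$ with high probability. Choose $M$ with $\nu[F1\{F>M\}]<b$. By (4.1), with high probability and for all $\theta$,

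$$
\ell_n(\theta)\le2bn+M\,\#\{i:X_i\in\Gamma\triangle\Gamma_0\}.
$$

It remains to find $\epsilon>0$ such that, with high probability, this count is at most $bn/M$ for all $\gamma$ with $\|\gamma'\|_2^2\le A_1n^2$ and $\lambda(\gamma,\gamma_0)\le\epsilon$. By (5.7), the posterior probability in the theorem is then at most $(1+e^{3bn})e^{-4bn}$.

*Step 3: Counting pixels.* Choose $\eta\in(0,h_0/3)$ with $\lambda\{x\in T:|z(x)|\le3\eta\}<b/(2M)$. With high probability this band contains at most $bn/(2M)$ pixels.

Divide the circle into $n$ equal arcs. The number $N$ of directions $\omega_i$ in a fixed union of at most $\beta n$ arcs satisfies $\mathrm Ee^N\le e^{C\beta n}$. There are at most $(e/\beta)^{\beta n}$ such unions. For a small fixed $\beta$, with high probability each of them therefore contains at most $bn/(2M)$ directions.

Call an arc *bad* if $|\gamma-\gamma_0|>3\eta$ somewhere on it. Every pixel of $\Gamma\triangle\Gamma_0$ outside the band lies over a bad arc, so it suffices to show that at most $\beta n$ arcs are bad.

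At most $\beta n/2$ arcs have $\int_{\rm arc}|\gamma'|^2d\sigma>2A_1n/\beta$. On any other arc, the Cauchy–Schwarz inequality gives

$$
|\gamma(t)-\gamma(t')|\le C(A_1n|t-t'|/\beta)^{1/2},
$$

and $\gamma_0$ oscillates by less than $\eta$ for large $n$. If such an arc is bad, then $|\gamma-\gamma_0|>\eta$ on a subarc of length $c/n$. It thus contributes at least $c'/n$ to $\lambda(\gamma,\gamma_0)$, where $c'>0$ does not depend on $n$ or $\gamma$. Taking $\epsilon=c'\beta/2$ completes the proof. ∎

### Proof of Lemma 4.1

By treating positive and negative parts separately, we may assume $V\ge0$. Put $u=\gamma-\gamma_0$. By (2.1) and a rescaling of $\kappa$, it suffices to prove (4.4) with $C\kappa n\|u\|_1$ as its first term. Write

$$
\mathbb G(A)=\sum_i\{V_i1_A(X_i)-\mathrm EV_i1_A(X_i)\},\qquad\eta=\frac\kappa{\kappa+\mu},\qquad L=\frac n{K^s}.
$$

*Step 1: A fixed family of slabs.* Partition the sphere into cells $B$ of diameter at most $\eta/K$ and measure $\sigma(B)\asymp(\eta/K)^s$. The Voronoi cells of a maximal $\eta/(2K)$-separated set will do. Let $t_k=(1+\eta)^k/L$ for $k\ge0$, stopping at the first value that is at least $\sqrt d$. Define

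$$
T^+(B,t)=\{x\in T:\omega\in B,\ 0<z(x)\le t\},\qquad T^-(B,t)=\{x\in T:\omega\in B,\ -t<z(x)\le0\},
$$

and set

$$
\Omega_K=\sum_{B,\pm,k}\big(|\mathbb G(T^\pm(B,t_k))|-\kappa n\sigma(B)t_k\big)_+ .
$$

*Step 2: Bracketing.* Let $u_\pm$ be the positive and negative parts of $u$. For each cell and sign, round $\inf_Bu_\pm$ down and $\sup_Bu_\pm$ up to the grid $\{0,t_0,t_1,\dots\}$. Call the results $\underline t$ and $\bar t$. They satisfy

$$
\bar t-\underline t\le2\operatorname{osc}_Bu+2\eta\inf_B|u|+2/L .
$$

Apply Proposition 6.1 to a best approximation of $u$ from $\mathcal P_K$. This gives

$$
D:=\sum_{B,\pm}\sigma(B)(\bar t-\underline t)\le C\{\eta\|u\|_1+e_K(u)+1/L\}.
$$

Also $\sum_{B,\pm}\sigma(B)\bar t\le\|u\|_1+D$.

The disjoint unions of the corresponding slabs satisfy $\underline A\subset\Gamma\triangle\Gamma_0\subset\bar A$ and $\lambda(\bar A\setminus\underline A)\le CD$. Since $V\ge0$,

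$$
\begin{aligned}
|\mathbb G(\Gamma\triangle\Gamma_0)|&\le\max\{|\mathbb G(\underline A)|,|\mathbb G(\bar A)|\}+C\mu nD\\
&\le\Omega_K+\kappa n\|u\|_1+C(\kappa+\mu)nD .
\end{aligned}
$$

As $(\kappa+\mu)\eta=\kappa$, this is the required inequality.

*Step 3: Moments.* Fix one slab $A$, with offset $w=\kappa n\sigma(B)t_k$. For every $g\ge0$,

$$
\sum_i\mathrm E\,g(Y_i)1_A(X_i)\le C(w/\kappa)\,\nu g .
$$

Split $\mathbb G(A)=\mathbb G'+\mathbb G''$ according to whether $\Phi(Y_i)\le w$ or $\Phi(Y_i)>w$. Then $\mathrm E|\mathbb G''|\le C(w/\kappa)\nu[\Phi1\{\Phi>w\}]$. By independence and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\mathrm E(\mathbb G')^4&\le C\frac w\kappa\nu[\Phi^41\{\Phi\le w\}]+C\frac{w^2}{\kappa^2}\big(\nu[\Phi^21\{\Phi\le w\}]\big)^2\\
&\le\frac{Cw^2}{\kappa\eta}\,\nu[\Phi^31\{\Phi\le w\}].
\end{aligned}
$$

Using $(x-w)_+\le x^4/w^3$ for $x\ge0$, we obtain

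$$
\mathrm E(|\mathbb G(A)|-w)_+\le\frac C{\kappa\eta}\,\nu\big[\Phi w1\{\Phi>w\}+\Phi^3w^{-1}1\{\Phi\le w\}\big].
$$

For a fixed cell, the offsets form a geometric progression of ratio $1+\eta$, bounded by $C\kappa L$. The expression in square brackets therefore sums over $k$ to at most $C\eta^{-1}\Phi\min(\Phi,\kappa L)$. There are at most $C(K/\eta)^s$ cells, and (4.5) follows.

Finally, let $\Phi\le M$. Every offset is at least $c\kappa\eta^s$, so Rosenthal's inequality gives $\mathrm E\,\mathbb G(A)^6\le C_{M,\kappa,\mu}w^3$. Since $(x-w)_+\le x^3/w^2$, each term of $\Omega_K$ has $L^2$ norm at most $C_{M,\kappa,\mu}w^{-1/2}$. Summing by Minkowski's inequality proves the last assertion. ∎

### Proof of Lemma 4.2

*Step 1: Identification.* Put $k_P(\phi)=P\log\{f(\cdot;\xi_*)/f(\cdot;\phi)\}$, and define $k_Q$ in the same way with $Q$ and $\rho_*$. These functions are continuous and nonnegative, and they vanish only at $\xi_*$ and $\rho_*$ respectively. Let $\lambda_1,\dots,\lambda_4$ be the volumes of $\Gamma\cap\Gamma_0$, $\Gamma_0\setminus\Gamma$, $\Gamma\setminus\Gamma_0$ and $T\setminus(\Gamma\cup\Gamma_0)$. Then

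$$
-n^{-1}\mathrm E\ell_n(\theta)=\lambda_1k_P(\xi)+\lambda_2k_P(\rho)+\lambda_3k_Q(\xi)+\lambda_4k_Q(\rho). \tag{5.8}
$$

The sums $\lambda_1+\lambda_2$ and $\lambda_3+\lambda_4$ are fixed and positive. On each ray, $\Gamma$ either contains all points of $\Gamma_0$ or misses all points outside $\Gamma_0$. Hence $\lambda_1+\lambda_4\ge c>0$.

Regard (5.8) as a function of $(\xi,\rho,\lambda_1,\dots,\lambda_4)$ on the compact set given by these constraints, and suppose that it vanishes. If $\lambda_1>0$, then successively $\xi=\xi_*$, $\lambda_3=0$, $\lambda_4>0$ and $\rho=\rho_*$. The case $\lambda_4>0$ is symmetric. Thus (5.8) is at least some $b>0$ whenever $(\xi,\rho)\notin\mathcal N_\delta$.

*Step 2: Uniform convergence.* Take $K=\lceil(n/\sqrt{\log n})^{1/s}\rceil$, which eventually lies in $[K_n,n^{1/s}]$. Put $\Sigma_n=\{\gamma\in\mathcal A:e_K(\gamma)\le1/n\}$. By (3.3), $\Pi(\Sigma_n^c)\le e^{-cn\sqrt{\log n}}$.

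For fixed $(\xi,\rho)$ and $\kappa$, apply Lemma 4.1 to $U^{\xi,\rho}$. Dominated convergence in (4.5) gives $\mathrm E\Omega_K=o(n)$. Since $\kappa$ is arbitrary, (4.1) and the law of large numbers give $\sup_{\gamma\in\Sigma_n}|\ell_n-\mathrm E\ell_n|=o_P(n)$. By (4.2) and a finite net, this holds uniformly in $(\xi,\rho)$.

*Step 3: The posterior.* With high probability,

$$
\int_{\mathcal N_\delta^c}e^{\ell_n}d\Pi\le e^{-3bn/4}+e^{2\mu n-cn\sqrt{\log n}}.
$$

Restricting to $\mathcal N_{\delta'}$ with $\delta'=b/(8\mu)$ and using (4.2) and (4.3) gives $\int e^{\ell_n}d\Pi\ge e^{-bn/2}$ with high probability. The ratio tends to zero. ∎

### Proof of Lemma 4.3

Define $\Lambda'$ using the marks $V_i1\{F_i\le n^{1/4}\}$. Then $|\Lambda-\Lambda'|\le2\sum F_i1\{F_i>n^{1/4}\}$. Replacing one observation changes $\Lambda'$ by at most $4n^{1/4}$, so the Efron–Stein inequality gives $\operatorname{Var}\Lambda'\le8n^{3/2}$. This proves (4.6).

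For (4.8), suppose that $H_V(w)=Q(V_{\rm out}>w)$. The other case is identical, with inward spikes and the shell $\{-h/2<z\le0\}$. Let

$$
O=\{i:0<z(X_i)\le h/2,\ V_i>w\},\qquad m=\mathrm E|O|\asymp nH_V(w),
$$

and identify each index with its direction. Let $O_1$ consist of those members of $O$ whose distance from every other member is at least $1/K$. By independence,

$$
\mathrm E|O\setminus O_1|\le CmLH_V(w)\le2Cm/C_1 ,
$$

because $H_V(w)\le2\mu/w$. So $\mathrm E|O_1|\ge m/2$ if $C_1$ is large.

Suppose that $\|\gamma-\gamma_0-h\psi_{O_1}\|_\infty\le1/L\le h/2$. Then $\Gamma\setminus\Gamma_0$ contains $X_i$ for every $i\in O_1$, and

$$
\Gamma\triangle\Gamma_0\subset A(O):=\{x\in T:|z(x)|\le1/L+h\psi_O(\omega)\}.
$$

All marks indexed by $O$ are positive. Thus (4.7) implies

$$
\Lambda\ge w|O_1|-2\sum_{j\notin O}F_j1\{X_j\in A(O)\}-\tau .
$$

The sum is at most $\sum_{j=1}^nF_j1\{X_j\in A(O\setminus\{j\})\}$. The set $A(O\setminus\{j\})$ is independent of $(X_j,Y_j)$. In the expectation we may therefore build it from an independent copy of the sample, and then enlarge it to the set $A'$ that plays the role of $A(O)$ for that copy. The expected sum is at most

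$$
n\mu\,\mathrm E\lambda(A')\le Cn\mu(1/L+mK^{-s})=C\mu(K^s+mL).
$$

Hence $\mathrm E\Lambda\ge m(w/2-C\mu L)-C\mu K^s-\tau$, which gives (4.8) for large $C_1$. ∎

## 6. Spherical polynomials and the SEP process

The first estimate is a standard inequality of Marcinkiewicz–Zygmund type; see [1, Chapter 5]. We include a short proof.

**Proposition 6.1.** *If the cells $B$ partition $\mathbb S^s$ and have diameter at most $\eta/K$, where $0<\eta\le1$, then*

$$
\sum_B\sigma(B)\operatorname{osc}_Bp\le C\eta\|p\|_1,\qquad p\in\mathcal P_K,
$$

*with $C$ depending only on $d$.*

*Proof.* The rotation fields $D_{ij}=x_i\partial_j-x_j\partial_i$ preserve $\mathcal P_K$ and span every tangent space. Along each of their orbits, $p$ is a trigonometric polynomial of degree at most $K$. Bernstein's $L^1$ inequality, averaged over orbits, gives $\|D_{ij}p\|_1\le K\|p\|_1$.

Let $B_\omega$ be the cap of radius $1/K$ about $\omega$. The rescaled Sobolev embedding $W^{s+1,1}\subset L^\infty$ gives

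$$
\sup_{B_\omega}|\nabla p|\le CK^s\sum_{k=1}^{s+2}K^{1-k}\sum_{D}\int_{B_\omega}|Dp|\,d\sigma,
$$

where $D$ runs over products of $k$ rotation fields. Integration in $\omega$ yields $\int\sup_{B_\omega}|\nabla p|\,d\sigma(\omega)\le CK\|p\|_1$. For $\omega\in B$ we have $\operatorname{osc}_Bp\le2(\eta/K)\sup_{B_\omega}|\nabla p|$. Integrating this bound proves the claim. ∎

The eigenvalues of the SEP kernel are $v_j=e^{-2a^2}I_j(2a^2)$, where $I_j$ is the modified Bessel function of the first kind. By [11, Lemma 4.2 and Proposition 8.1], they are symmetric in $j$, decrease in $|j|$, and satisfy

$$
\sum_{j\in\mathbb Z}v_je^{jx}=\exp\{2a^2(\cosh x-1)\}. \tag{6.1}
$$

With independent standard normal variables $N_j,N_j'$,

$$
W^a(t)=\sqrt{v_0}N_0+\sum_{j\ge1}\sqrt{2v_j}\,(N_j\cos jt+N_j'\sin jt).
$$

Part (a) below replaces $\log(a/\epsilon)$ in [11, Lemma 4.6] by $\log(1/\epsilon)$. This is needed at scales $a\asymp n$.

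**Proposition 6.2.** *Let $\bar a\ge1$ and $0<a\le\bar a$. The following hold with universal constants.*

*(a) For $0<\epsilon\le1/2$, $\Pr(\|W^a\|_\infty\le\epsilon)\ge\exp\{-C\bar a\log^2(1/\epsilon)\}$.*

*(b) If $\bar a\le n$ and $K\ge10\bar a\log n$, then $\Pr\{e_K(W^a)>1/n\}\le4e^{-cn^3}$.*

*(c) For $x>0$, $\Pr\{\|(W^a)'\|_2^2>x\}\le\exp\{\bar a/2-x/(8\bar a)\}$.*

*Proof.* By (6.1), $\sum v_je^{j/\bar a}=\sum v_j\cosh(j/\bar a)\le e^2$. The same identity shows that $v_j$ decays faster than every exponential, so the sample paths are entire.

(a) The $k$th derivative of $W^a$ has variance

$$
\sum_jv_jj^{2k}\le e^2(2k)!\,\bar a^{2k}\le e^2(k!)^2(2\bar a)^{2k}.
$$

Choose a $1/(8\bar a)$-net $\{t_l\}$ of the circle with at most $C\bar a$ points. The Gaussian variables $(W^a)^{(k)}(t_l)(8\bar a)^{-k}/k!$ have standard deviation at most $e4^{-k}$. If each is at most $\epsilon2^{-k-1}$ in absolute value, Taylor expansion gives $\|W^a\|_\infty\le\epsilon$.

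Šidák's inequality [16] states that, for centered jointly Gaussian variables, the probability that all lie in given symmetric intervals is at least the product of the marginal probabilities. Therefore

$$
\Pr(\|W^a\|_\infty\le\epsilon)\ge\prod_{k\ge0}\Pr(|N_0|\le\epsilon2^{k-1}/e)^{C\bar a}\ge\exp\{-C'\bar a\log^2(1/\epsilon)\}.
$$

(b) We have $e_K(W^a)\le\sum_{j>K}\sqrt{2v_j}(|N_j|+|N_j'|)$. Since $v_j\le e^{2-j/\bar a}$, the total weight $\varrho$ of this sum is at most $C\bar ae^{-K/(2\bar a)}\le Cn^{-4}$. Jensen's inequality gives $\mathrm E\exp\{e_K(W^a)/\varrho\}\le\mathrm Ee^{|N_0|}\le4$. Now apply Markov's inequality.

(c) We have $\|(W^a)'\|_2^2=\sum_{j\ge1}j^2v_j(N_j^2+N_j'^2)$, and $\sum_{j\ge1}j^2v_j=a^2$ by (6.1). Monotonicity gives $jv_j\le1$ and $j^3v_j\le3a^2$, so $j^2v_j\le2\bar a$. Since $(1-2t)^{-1/2}\le e^{2t}$ on $[0,1/4]$,

$$
\mathrm E\exp\{\|(W^a)'\|_2^2/(8\bar a)\}\le e^{a^2/(2\bar a)}\le e^{\bar a/2}.
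$$

Markov's inequality completes the proof. ∎
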